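# When Does PolicyWalk Need Only a Few Rounds of Policy Iteration?

Claude

*Autonomous unpublished manuscript*

## Abstract

PolicyWalk, the sampler introduced with Bayesian inverse reinforcement learning, changes the reward of one state by $\pm\delta$ and repairs the optimal policy by policy iteration. Its efficiency rests on the expectation that a few rounds will do. We determine when this is true for $N$-state MDPs with a Gaussian prior on state rewards. The expected number of rounds is bounded over all MDPs if and only if $\delta$ is polynomially small in $N$. For $\delta\le N^{-\varepsilon}$ it is at most $2+16/\varepsilon+o(1)$, although polynomially many actions may change. For fixed $\delta$ it can be $\Omega(\log\log N)$ and is always $O(\sqrt{\log N})$, against $\Theta(\log N)$ for planning from scratch. If each action has a bounded number of successors, it is bounded for every $\delta\le1$.

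## 1 Introduction

The PolicyWalk algorithm of [Ramachandran and Amir, 2007] meets the following problem at every step. **Determine** an optimal policy for a proposed reward function. **Given** 1) an optimal policy for the current reward function; 2) the fact that the two functions differ by $\delta$ at one random state.

There are two ways to apply policy iteration here. A *cold start* ignores the old policy. A *warm start*, which PolicyWalk uses, begins from it. Ramachandran and Amir justify this choice by remarking that the policy typically moves little, so that a few rounds recover it. We know of no analysis of that remark.

In this paper we find the step sizes for which it holds. Fix the discount factor and the number of actions. Let $\mathcal T(N,\delta)$ be the expected number of rounds in one equilibrium step of PolicyWalk under the standard Gaussian prior, maximized over all $N$-state MDPs. Put $\rho=\log N/\log(2/\delta)$. We prove that

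$$c\log\rho-C\;\le\;\mathcal T(N,\delta)\;\le\;C\left(1+\min\{\rho,\sqrt{\log N}\}\right).\tag{1}$$

So the cost is bounded exactly when $\rho$ is. We do not determine its precise growth when $\rho$ is unbounded.

The upper bound has three notable features. It assumes nothing about the transition probabilities. It uses only one random number per state, so competing actions have no independent noise to separate them. It also holds when the policy moves a long way: with $\delta=N^{-0.01}$, a step can change $\Omega(N^{0.49})$ actions, and a bounded number of rounds still suffices. The worst-case guarantee for policy iteration is $O(N)$ rounds [Scherrer, 2016].

Section 2 fixes notation and Section 3 describes the random model. Section 4 proves three properties of optimal policies under a Gaussian prior. Section 5 derives the upper bounds from them, and Section 6 gives the lower bounds. Related work and conclusions follow in Sections 7 and 8.

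## 2 Preliminaries

An MDP consists of

- a set $S$ of $N$ states and a set $A$ of $k\ge2$ actions;
- a probability vector $T(s,a)$ on $S$ for each state and action;
- a discount factor $\gamma\in(0,1)$, for which we write $H=1/(1-\gamma)$.

A reward function is a vector $R\in\mathbb R^S$. Vector inequalities are coordinatewise, and $\mathbf 1_i,\mathbf 1_J$ are indicator vectors. Logarithms are natural, and $\ell=\log N$. Positive constants $c,C$ and asymptotic notation may depend on $\gamma$ and $k$, but not on $N$, $\delta$ or $T$.

A policy $\pi:S\to A$ has transition matrix $T^\pi$ and value $V^\pi(R)=G^\pi R$, where $G^\pi=(I-\gamma T^\pi)^{-1}$. Row $s$ of $G^\pi$, denoted $w_s^\pi$, is nonnegative and sums to $H$. The optimal value

$$V^*(s,R)=\max_\pi\, w_s^\pi\cdot R$$

is therefore convex, nondecreasing and piecewise linear in $R$. For almost every $R$, all optimal policies share one matrix $G^\pi$, and hence one transition matrix. We call these $G^*$ and $P$, and write $w_s^*$ for the rows of $G^*$.

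A policy is *greedy* for a vector $V$ if it maximizes $T(s,a)\cdot V$ at every state. Policy iteration [Howard, 1960] starts from $\pi_0$ and takes $\pi_{t+1}$ greedy for $V_t=V^{\pi_t}(R)$, keeping the current action in a tie. Let $\tau$ be the first $t$ for which $\pi_t$ is optimal. The *error* and the *residual* are

$$e_t=V^*(R)-V_t,\qquad r_t(s)=R(s)+\gamma\max_aT(s,a)\cdot V_t-V_t(s).$$

The following facts are standard. Part 3 is the action-elimination argument of [Ye, 2011; Hansen *et al.*, 2013; Scherrer, 2016].

**Theorem 1.** *For every run of policy iteration:*

1. *$0\le r_t\le V_{t+1}-V_t\le e_t$ and $e_{t+1}\le\gamma Pe_t$.*
2. *$\pi_{t+1}$ is optimal for the reward function $R-r_t$.*
3. *If only $Z$ states ever change their action, then $\tau\le CZ$.*

*Proof.* The Bellman equation for $\pi_t$ gives $r_t\ge0$, and $V_{t+1}-V_t=G^{\pi_{t+1}}r_t\ge r_t$. Hence $V_{t+1}\ge R+\gamma PV_t$. Subtracting this from $V^*=R+\gamma PV^*$ completes part 1. Part 2 holds because $V_t$ solves the optimality equation for $R-r_t$.

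For part 3, let $\zeta_t=(I-\gamma T^{\pi_t})V^*-R\ge0$. Its entry at $s$ depends on $t$ only through $\pi_t(s)$. Since $e_t=G^{\pi_t}\zeta_t$, we have $\zeta_t\le e_t$ and $\|e_t\|_\infty\le H\|\zeta_t\|_\infty$. Choose an integer $L$ with $\gamma^LH<1$. If $t<\tau$ and $s$ maximizes $\zeta_t$, then $\zeta_{t'}(s)\le\gamma^LH\zeta_t(s)<\zeta_t(s)$ for all $t'\ge t+L$. Thus every $L$ rounds some state-action pair is abandoned for good, and $\tau\le LkZ$. □

## 3 The Cost of a Step

### 3.1 The Model

The prior makes the rewards independent standard Gaussians, and $0<\delta\le1$. Suppose the true reward is drawn from the prior and the expert's behaviour is drawn from the likelihood used for inference. Averaged over that behaviour, a posterior sample has the prior distribution. This holds for every likelihood and every amount of data.

We start PolicyWalk from a posterior sample, with the grid passing through that point. Its Metropolis rule preserves the posterior, and it plans before accepting or rejecting. Each step therefore runs the experiment in Figure 1.

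> 1. Draw $R_0\sim\mathcal N(0,I)$, and let $\pi_0$ be optimal for $R_0$.
> 2. Independently draw $i\in S$ and $\xi\in\{-1,1\}$ uniformly.
> 3. Run policy iteration from $\pi_0$ on $R=R_0+\xi\delta\mathbf 1_i$.
>
> Figure 1: The planning done in one step of PolicyWalk.

We define $\mathcal T(N,\delta)$ as the supremum of $E[\tau]$ in this experiment over all transition functions.

It will help to make the *new* reward independent of $i$. Let $\Pr'$ be the law under which $R$ is standard Gaussian, $(i,\xi)$ is uniform and independent of $R$, and $R_0=R-\xi\delta\mathbf 1_i$. The true law has density $e^{\xi\delta R(i)-\delta^2/2}$ with respect to $\Pr'$. This density has second moment $e^{\delta^2}<4$, so by Cauchy–Schwarz every event satisfies

$$\Pr(\mathcal E)\le2\sqrt{{\Pr}'(\mathcal E)}.\tag{2}$$

### 3.2 Comparisons

Two actions with $T(s,a)\ne T(s,a')$ define a *comparison* at $s$:

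$$u=\frac{T(s,a)-T(s,a')}{\|T(s,a)-T(s,a')\|_1}.$$

There are at most $Nk^2$ comparisons. The signs of the numbers $u\cdot V$ determine which policies are greedy for $V$. With the *margin* $\mu=\min_u|u\cdot V^*(R)|$, it follows that

$$\|e_t\|_\infty<\mu\quad\Longrightarrow\quad\tau\le t+1.\tag{3}$$

## 4 Optimal Policies under a Gaussian Prior

Throughout this section $R$ is standard Gaussian, with density $\varphi$. Let $\kappa\ge H$ be an upper bound on $\max_sE|V^*(s,R)|$. Except in Section 5.1 we take $\kappa=H\sqrt{2\log 2N}$, which also bounds $H\,E\|R\|_\infty$.

### 4.1 Near Ties

If each action had its own random reward, we could break a tie by varying that reward. A state reward enters both sides of a comparison, and their difference need not be monotone in it. Convexity provides a substitute.

**Lemma 1.** *If $\|u\|_1=1$ and $u$ has at most $m$ nonzero entries, then $\Pr(|u\cdot V^*(R)|\le\eta)\le16m\kappa\eta$ for all $\eta>0$.*

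*Proof.* Let $f=u\cdot V^*$, so that $\nabla f=u^\top G^*$ almost everywhere. Let $J$ be the support of $u$. Decomposing trajectories at their visits to $J$ gives $G^*_{JJ}=(I-K)^{-1}$. Here $K$ is the discounted first-return matrix of $J$, which is nonnegative with row sums at most $\gamma$. Therefore $u_J^\top=(\nabla f)_J(I-K)$, and

$$1\le2\|(\nabla f)_J\|_1\le2\sqrt m\,\|\nabla f\|_2.\tag{4}$$

Choose a smooth nondecreasing $\chi$ with bounded derivative, such that $|\chi|\le2\eta$ and $\chi'\ge1$ on $[-\eta,\eta]$. Let $F_s$ be a mollification of $V^*(s,\cdot)$, and put $F=\sum_su(s)F_s$. Gaussian integration by parts gives

$$E\left[\chi'(F)\|\nabla F\|_2^2\right]=E\left[\chi(F)(R\cdot\nabla F-\Delta F)\right],\qquad E[\Delta F_s]=E[R\cdot\nabla F_s].$$

Each $F_s$ is convex, so its Laplacian $\Delta F_s$ is nonnegative. Consequently

$$E\left[\chi'(F)\|\nabla F\|_2^2\right]\le4\eta\max_sE|R\cdot\nabla F_s|.$$

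Now remove the mollification. The gradients are bounded and converge almost everywhere, and $R\cdot\nabla V^*(s,R)=V^*(s,R)$. Dominated convergence gives $E[\chi'(f)\|\nabla f\|_2^2]\le4\eta\kappa$. By (4), the left side is at least $\Pr(|f|\le\eta)/(4m)$. □

This already bounds the cost of a cold start.

**Theorem 2.** *For any initial policy, even one that depends on $R$,*

$$\Pr(\tau>t+1)\le18N^2k^2\kappa\,\gamma^{t/2}.$$

*In particular, $E[\tau]=O(\log N)$.*

*Proof.* Theorem 1 gives $\|e_t\|_\infty\le2H\|R\|_\infty\gamma^t$. By (3), $\tau>t+1$ requires $\mu\le\gamma^{t/2}$ or $2H\|R\|_\infty\ge\gamma^{-t/2}$. Apply Lemma 1 and a union bound to the first event, and Markov's inequality to the second. □

### 4.2 Nearly Optimal Policies

Next we show that a policy with nearly optimal value must visit states at nearly the optimal frequencies. Let $\Theta_s=\Theta_s(R)$ be the least nonnegative number such that

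$$\|w_s^*-w_s^\pi\|_2^2\le\Theta_s\left(V^*(s,R)-V^\pi(s,R)\right)\quad\text{for all }\pi.\tag{5}$$

Although (5) covers all $k^N$ policies, the bound on $\Theta_s$ hardly depends on $N$.

**Lemma 2.** *For all $\lambda>0$, $\Pr(\Theta_s>\lambda)\le4\kappa/\lambda$.*

*Proof.* We may assume $\lambda\ge H$. Put $\beta=2/\lambda$. For $y\in\mathbb R^S$, let $w(y)$ maximize $w\cdot y+\frac\beta2\|w\|_2^2$ among the vectors $w_s^\pi$, with ties broken in a fixed order. Set $x(y)=y+\beta w(y)$. Every $w'=w_s^\pi$ satisfies

$$(w(y)-w')\cdot x(y)\ \ge\ \tfrac\beta2\left(\|w'\|_2^2-\|w(y)\|_2^2\right)+\beta(w(y)-w')\cdot w(y)\ =\ \tfrac1\lambda\|w(y)-w'\|_2^2.$$

So $w(y)$ is the unique optimal row for the reward $x(y)$, and $\Theta_s(x(y))\le\lambda$.

In particular, $x(y)$ determines $w(y)$ and hence $y$. The map $y\mapsto x(y)$ is thus injective. It is a translation on each of finitely many pieces, so it preserves Lebesgue measure. It follows that

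$$\begin{aligned}\Pr(\Theta_s\le\lambda)&\ge\int\varphi(y+\beta w(y))\,dy\\&=E\exp\left(-\beta\,w(R)\cdot R-\tfrac{\beta^2}2\|w(R)\|_2^2\right)\\&\ge1-\beta\kappa-\tfrac12\beta^2H^2\ \ge\ 1-4\kappa/\lambda.\qquad\square\end{aligned}$$

### 4.3 Total Influence

For $j\in S$, define the vector

$$D_j=V^*(R+2\delta\mathbf 1_j)-V^*(R).$$

Its entries lie in $[0,2\delta H]$. If the policy were frozen, $\sum_jD_j(s)$ would equal $2\delta H$. In fact each $j$ may bring in a different policy, but the sum is still small with high probability.

**Lemma 3.** *Let $\Lambda=\exp(2\sqrt{6\ell}+2)$. With probability at least $1-4N^{-2}$,*

$$\sum_jD_j(s)\le24\,\delta H\Lambda\ell\quad\text{for all }s.$$

*Proof.* Fix $s$ and put $h=2\delta$. Let $g(y)$ be a row $w_s^\pi$ that maximizes $w_s^\pi\cdot y$, with ties broken in a fixed order. For $J\subseteq S$, define recursively

$$c_\emptyset=1,\qquad c_J=\sum_{j\in J}h\,g_j(R+h\mathbf 1_J)\,c_{J\setminus j}.$$

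We claim that $c_J\ge\prod_{j\in J}D_j(s)$. Let $j^*$ maximize $D_j(s)$ over $J$. By induction, each $c_{J\setminus j}$ is at least $\prod_{j'\in J\setminus j^*}D_{j'}(s)$. The claim follows because convexity and monotonicity give

$$\sum_{j\in J}h\,g_j(R+h\mathbf 1_J)\ge V^*(s,R+h\mathbf 1_J)-V^*(s,R)\ge D_{j^*}(s).$$

Let $\mathcal B$ be the event $\|R\|_\infty\le\sqrt{6\ell}$, which fails with probability at most $2N^{-2}$. On $\mathcal B$ we have $\varphi(R)\le\Lambda^{|J|}\varphi(R+h\mathbf 1_J)$. Unroll the recursion, and substitute $y=R+h\mathbf 1_J$ separately for each $J$. This gives

$$\sum_{|J|=n}E[c_J;\mathcal B]\le(h\Lambda)^n\int\varphi(y)\sum_{j_1,\dots,j_n}\ \prod_{l=1}^ng_{j_l}\left(y-h\mathbf 1_{\{j_1,\dots,j_{l-1}\}}\right)dy,$$

where the indices are distinct. Sum over $j_n$, then over $j_{n-1}$, and so on. Each sum contributes at most $H$, so the right side is at most $(hH\Lambda)^n$.

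Put $x_j=D_j(s)/(2hH\Lambda)\in[0,1]$. Since $e^{x/2}\le1+x$ on $[0,1]$,

$$E\left[e^{\sum_jx_j/2};\mathcal B\right]\le E\Big[\prod_j(1+x_j);\mathcal B\Big]\le\sum_{n\ge0}2^{-n}=2.$$

So the probability that $\mathcal B$ holds and $\sum_jx_j>6\ell$ is at most $2N^{-3}$. A union bound over $s$ finishes the proof. □

## 5 Rapid Convergence from a Warm Start

We now combine the lemmas. Lemma 2 will show that each round multiplies the squared Euclidean error by at most a weighted *sum* of the errors. From a cold start that sum can be of order $N$. Lemma 3 will show that from a warm start it is at most $\delta N^{o(1)}$.

**Theorem 3.** *For all $N\ge2$ and $0<\delta\le1$,*

$$\mathcal T(N,\delta)\le C\left(1+\min\{\rho,\sqrt{\log N}\}\right).$$

*For fixed $\varepsilon>0$ and $\delta\le N^{-\varepsilon}$, we have $\mathcal T(N,\delta)\le2+16/\varepsilon+o(1)$ as $N\to\infty$.*

*Proof.* By part 3 of Theorem 1, we may assume that $N$ is large.

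*The initial error.* Since $\pi_0$ is optimal for $R_0$,

$$e_0=(G^*-G^{\pi_0})R\le\xi\delta\,(G^*-G^{\pi_0})\mathbf 1_i.$$

If $\xi=1$, this is at most $\delta G^*\mathbf 1_i\le V^*(R+\delta\mathbf 1_i)-V^*(R)$. If $\xi=-1$, then $R_0=R+\delta\mathbf 1_i$, and it is at most $\delta G^{\pi_0}\mathbf 1_i\le V^*(R+2\delta\mathbf 1_i)-V^*(R+\delta\mathbf 1_i)$. In both cases $e_0\le D_i$. Hence

$$e_t\le\gamma^tP^tD_i.\tag{6}$$

*One round.* For $t\ge1$, the policy $\pi_t$ is optimal for $R-r_{t-1}$, and $0\le r_{t-1}\le e_{t-1}$. Therefore

$$e_t(s)=(w_s^*-w_s^{\pi_t})\cdot R\le(w_s^*-w_s^{\pi_t})\cdot r_{t-1}\le\|w_s^*-w_s^{\pi_t}\|_2\,\|e_{t-1}\|_2.$$

Square this, apply (5), and sum over $s$. With $\Theta=(\Theta_s)_{s\in S}$, we obtain

$$\|e_t\|_2^2\le(\Theta\cdot e_t)\,\|e_{t-1}\|_2^2.\tag{7}$$

*The contraction factor.* Work under $\Pr'$. With probability $1-O(\ell^{-3})$, the reward $R$ satisfies

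- (a) $\mu>N^{-3}$;
- (b) $\sum_s\Theta_s\le N\ell^5$;
- (c) the conclusion of Lemma 3.

Indeed, (a) fails with probability at most $16k^2\kappa/N$ by Lemma 1. For (b), Lemma 2 gives $\Pr'(\max_s\Theta_s>N^2)\le4\kappa/N$. It also bounds the mean of $\min\{\Theta_s,N^2\}$ by $1+8\kappa\ell=O(\ell^{3/2})$, so Markov's inequality applies.

Fix such an $R$. This fixes $\Theta$, $P$ and every $D_j$, while $i$ remains uniform. Since $P^t$ is stochastic, (b) and (c) give

$$\frac1N\sum_j\Theta\cdot P^tD_j\le24\,\delta H\Lambda\ell^6.$$

Apply Markov's inequality to $i$, and take a union bound over $1\le t\le\ell$. With probability at least $1-\ell^{-3}$, all these $t$ satisfy

$$\Theta\cdot P^tD_i\le24\,\delta H\Lambda\ell^{10}\le\delta e^{6\sqrt\ell}.$$

Together with (6), (7) and $\|e_0\|_2^2\le4H^2N$, this gives

$$\|e_t\|_2^2\le4H^2N\,\gamma^{t^2/2}\left(\delta e^{6\sqrt\ell}\right)^t\qquad(t\le\ell).\tag{8}$$

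*Termination.* Suppose an integer $t_*\le\ell$ satisfies

$$\gamma^{t_*^2/2}\left(\delta e^{6\sqrt\ell}\right)^{t_*}\le N^{-8}.\tag{9}$$

Then (8), (a) and (3) give $\tau\le t_*+1$. Returning to the true law by (2), we get $\Pr(\tau>t_*+1)=O(\ell^{-3/2})$. For a large enough $C$, Theorem 2 and (2) also give $\sum_{t>C\ell}\Pr(\tau>t)=o(1)$. Hence

$$E[\tau]\le t_*+1+C\ell\cdot O(\ell^{-3/2})+o(1)=t_*+1+o(1).$$

Condition (9) always holds for $t_*=\lceil C\sqrt\ell\rceil$ with $C$ large. If $\log(1/\delta)\ge12\sqrt\ell$, it also holds for $t_*=\lceil16\ell/\log(1/\delta)\rceil$. Otherwise $\sqrt\ell\le13\rho$, and the first choice is already $O(\rho)$. Both statements follow. □

Note that the limiting bound $2+16/\varepsilon$ involves neither the discount factor nor the number of actions.

### 5.1 Bounded Branching

In gridworlds and similar domains, each action has few possible outcomes. The restriction on the step size then disappears, and the policy does move only slightly.

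**Theorem 4.** *Suppose every $T(s,a)$ has at most $b$ nonzero entries, and fix $0<q<1$. In Figure 1, both $E[\tau]$ and the expected number of states that ever change their action are at most $C\delta^q$. Here $C$ depends only on $\gamma,k,b,q$.*

*Proof.* Increasing $q$ only strengthens the claim, so assume $\gamma^qb^{1-q}<1$. At most $(kb)^n$ states are reachable from a given state in exactly $n$ steps. We may therefore take $\kappa=\sum_{n\ge0}\gamma^n\sqrt{2\log(2(kb)^n)}$, which does not depend on $N$.

Let $R^+$ be the larger of $R_0$ and $R$. Let $V^+$, $G^+$ and $P^+$ be its optimal value and matrices, and put $z=\delta G^+\mathbf 1_i$. Writing $V_{-1}=V^*(R_0)$, we claim that

$$V^+-z\le V_t\le V^+\qquad(t\ge-1).$$

If $\xi=1$, then $V^+-z=G^+R_0\le V_{-1}\le V_0$. If $\xi=-1$, then $V_{-1}=V^+$ and $V_0=V^+-z$. In both cases the later values increase to $V^*(R)\le V^+$, which proves the claim.

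Call a comparison $u$ *live* if $|u\cdot V^+|\le|u|\cdot z$, where $|u|$ is taken entrywise. Any other comparison keeps one strict sign for all $t\ge-1$. Since $\pi_0$ is greedy for $V_{-1}$, a state with no live comparison never changes its action. By part 3 of Theorem 1, it suffices to prove $\Pr(u\text{ is live})\le C\delta^q/N$.

Put $f=u\cdot V^+$ and $\nu_n=|u|^\top(P^+)^n$. Then $|u|\cdot z=\delta\sum_n\gamma^n\nu_n(i)$. The probability vector $\nu_n$ has at most $2b^{n+1}$ nonzero entries. They lie in a set $S_n$ of at most $2b(kb)^n$ states that does not depend on the rewards.

Given $i$ and $\xi$, the law of $R^+$ has density at most $e^{|R^+(i)|}$ with respect to the standard Gaussian. The indicator that $u$ is live is at most $(|u|\cdot z/|f|)^q$. Taking $R^+$ standard Gaussian on the right, we get

$$\Pr(u\text{ is live})\le\frac{\delta^q}NE\Big[|f|^{-q}\sum_{n,j}\gamma^{nq}\nu_n(j)^qe^{|R^+(j)|}\Big]\le\frac{\delta^q}NE\left[|f|^{-q}X\right],$$

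where

$$X=\sum_n\gamma^{nq}(2b^{n+1})^{1-q}\max_{j\in S_n}e^{|R^+(j)|}.$$

The maximum has $L^p$ norm at most $C_p|S_n|^{1/p}$. So $\|X\|_{L^p}\le C$ for a large enough fixed $p$. Take $p$ so large that its conjugate exponent also satisfies $qp'<1$. Lemma 1 with $m=2b$ then gives $E|f|^{-qp'}\le C$, and Hölder's inequality completes the proof. □

## 6 Lower Bounds

Both constructions use two actions. The first extends to any $k$ by duplicating an action.

### 6.1 Warm Starts

We build a cascade in which each level detects the small gain in value made by the level below in the previous round.

**Theorem 5.** *For all $N\ge2$ and $0<\delta\le1$, $\mathcal T(N,\delta)\ge c\log\rho-C$.*

*Proof.* Put

$$B_1=\lceil48H/(\gamma\delta)\rceil^4,\qquad B_{j+1}=B_j^{10},\qquad\omega_j=B_j^{-1/4}.$$

*The MDP.* There are two absorbing states $o_+$ and $o_-$. A *unit of level 0* is a further absorbing state, which is its own *top*. A *unit of level $j\ge1$* consists of $B_j$ left and $B_j$ right units of level $j-1$, together with a top of $B_j$ new states. These new states carry equally spaced parameters $\theta$ from $-2\omega_j$ to $2\omega_j$. Their actions are as follows.

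- Action 1 moves to a uniform top state of the left units with probability $1/2$, and to $o_\pm$ with probability $(1\mp\theta)/4$.
- Action 2 moves to a uniform top state of the right units with probability $1/2$, and to $o_\pm$ with probability $(1\pm\theta)/4$.

For a value vector $V$, let $y$ be its mean on the left tops minus its mean on the right tops, and let $v=V(o_+)-V(o_-)$. The advantage of action 1 over action 2 is

$$\tfrac\gamma2(y-\theta v).\tag{10}$$

A unit of level $m$ has $\prod_{j\le m}2B_j$ states of level 0, and these are at least half of its states. Its size is thus at most $B_1^{10^m}$. Take the largest $m$ with $B_1^{10^m}\le N/4$, so that $m\ge\log_{10}\rho-C$. If no $m\ge1$ qualifies, then $\rho$ is bounded and there is nothing to prove. Use as many disjoint units of level $m$ as fit, and make the remaining states absorbing.

*A favourable event.* With probability at least $1/4$, the state $i$ is a unit of level 0. Independently, $v=H(R_0(o_+)-R_0(o_-))$ lies in $[1,2]$ with probability at least $c$. Condition on such an $i$ and on such values of these two rewards.

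Let $U_j$ be the unit of level $j$ containing $i$. Write $V_{-1}=V^*(R_0)$, and let $y^j_t$ be the quantity $y$ of $U_j$ under $V_t$.

Under $V_{-1}$, the mean values on the tops of the subunits of $U_j$ are independent and identically distributed. Each is an $H$-Lipschitz function of the rewards, so it has variance at most $H^2$ by the Gaussian Poincaré inequality. Chebyshev's inequality gives $\Pr(|y^j_{-1}|>\omega_j)\le2H^2B_j^{-1/2}$. These bounds sum to less than $1/2$. Assume from now on that $|y^j_{-1}|\le\omega_j$ for all $j$.

For $t\ge0$ we have $V_0\le V_t\le V^*(R)$. So $V_t$ differs from $V_{-1}$ by at most $H\delta$, and agrees with it at states that cannot reach $i$. Hence $|y^j_t-y^j_{-1}|\le H/B_j\le\omega_j$. Every $y_t^j$ therefore lies within the range of the thresholds $\theta v$ of $U_j$. Consecutive thresholds are at most $\sigma_j=16B_j^{-5/4}$ apart.

*The cascade.* Let $d_j$ be the absolute value of the mean of $V_j-V_{j-1}$ on the top of $U_j$. We show by induction that

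$$d_j\ge48B_{j+1}^{-1/4}\qquad(0\le j\le m).$$

This holds for $d_0=H\delta$. If it holds for $j-1$, then

$$|y^j_{j-1}-y^j_{j-2}|=d_{j-1}/B_j\ge3\sigma_j.$$

So some top state $x$ of $U_j$ has its threshold in the middle third of the interval between these two numbers. The policy $\pi_{j-1}$ is greedy for $V_{j-2}$. By (10), its action at $x$ is the worse one under $V_{j-1}$, and $r_{j-1}(x)\ge\gamma\sigma_j/2$. Since $V_j-V_{j-1}\ge r_{j-1}\ge0$,

$$d_j\ge\frac{\gamma\sigma_j}{2B_j}=8\gamma B_j^{-9/4}\ge48B_j^{-10/4}.$$

This completes the induction. In particular $V_m\ne V_{m-1}$, so $\tau\ge m$ on an event of probability at least $c$. □

The same construction shows how far the policy can move. Take one unit of level 1 with $B_1=\lfloor(N-2)/3\rfloor$, and replace $\omega_1$ by $2H/\sqrt{B_1}$. For large $N$ the favourable event still has constant probability. On it, $y$ moves by $H\delta/B_1$, while the thresholds are at most $16\omega_1/B_1$ apart. So at least $\delta\sqrt{B_1}/32-1$ optimal actions change.

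Theorems 3 and 5 together prove (1), and with it our main conclusion.

**Corollary 1.** *For step sizes $\delta_N\in(0,1]$, the sequence $\mathcal T(N,\delta_N)$ is bounded if and only if $\delta_N=O(N^{-\varepsilon})$ for some $\varepsilon>0$.*

### 6.2 Cold Starts

Finally we show that Theorem 2 is tight. The warm start therefore improves the order of the worst-case expected cost at every step size $\delta\le1$.

**Theorem 6.** *For all large $N$ there is a two-action MDP on which $E[\tau]\ge c\log N$, when $R$ is standard Gaussian and $\pi_0$ is an independent uniformly random policy.*

*Proof.* Let $m=\lfloor\ell/(10\log(4/\gamma))\rfloor$, $n=\lfloor(N-1)/(m+1)\rfloor$ and $\eta=n^{-1/4}$. For large $N$ we have $2H\eta<(\gamma/4)^m/12$.

Layer 0 is a single absorbing state $o$, and layers $1,\dots,m$ have $n$ states each. There are also $n$ absorbing *neutral* states, and any remaining states are isolated. In layer $j\ge1$, the action *go* moves to a uniform state of layer $j-1$. The action *stop* moves to $o$ with probability $\theta_j=\gamma^{j-1}(1-4^{-j})$, and otherwise to a uniform neutral state.

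With probability at least $c$, all of the following hold:

- $v=HR(o)\ge1$;
- the mean reward of each layer $j\ge1$, and of the neutral states, is at most $\eta$ in absolute value;
- $\pi_0$ stops on at least a third of layer 1.

Consider a policy that stops on a fraction $x_j$ of layer $j$. Its mean value on layer $j$ is within $H\eta$ of $p_jv$, where

$$p_0=1,\qquad p_j=\gamma\left((1-x_j)p_{j-1}+x_j\theta_j\right)\le\gamma^j(1-x_j4^{-j}).$$

The expected successor value of *stop* in layer $j+1$ is within $H\eta$ of $\theta_{j+1}v$. If $x_j\ge1/3$, then $\theta_{j+1}-p_j\ge(\gamma/4)^j/12>2H\eta$. In that case the next policy stops throughout layer $j+1$. By induction, $\pi_{m-1}$ stops throughout layer $m$.

But the policy that always goes has $p_{m-1}-\theta_m=\gamma^{m-1}4^{-m}>2H\eta$. Stopping in layer $m$ is therefore strictly suboptimal, and $\tau\ge m$. □

## 7 Related Work

PolicyWalk, the use of state rewards with it, and the Gaussian prior all come from [Ramachandran and Amir, 2007]. Their mixing theorem counts steps of the chain and leaves aside the cost of a step. Later methods avoid repeated planning by variational inference [Chan and van der Schaar, 2021] or by sampling values and converting them to rewards [Bajgar *et al.*, 2024]. Part 2 of Theorem 1 is the same conversion.

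At a fixed discount, policy iteration is strongly polynomial [Ye, 2011; Hansen *et al.*, 2013], and [Scherrer, 2016] bounds the number of rounds by $O(N)$ for fixed $k$. It is a form of Newton's method [Puterman and Brumelle, 1979], and its local quadratic convergence was studied in [Santos and Rust, 2004]. Theorem 3 needs a region of fast convergence large enough to contain a step of size $N^{-\varepsilon}$ for every $\varepsilon>0$. Constants polynomial in $N$ would not provide this, which is why we need Lemmas 2 and 3.

In smoothed analysis, [Christ and Yannakakis, 2023] prove subexponential lower bounds for the total and average reward criteria. For deterministic games, [Loff and Skomra, 2024; 2026] and [Asadi *et al.*, 2026] give smoothed polynomial algorithms when each edge has its own random reward. Lemma 1 serves the purpose of an isolation lemma in such analyses, but for state rewards and arbitrary stochastic transitions.

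Outside reinforcement learning, [Belloni *et al.*, 2024] prove anti-concentration bounds for differences of Gaussian maxima, which are close in kind to Lemma 1. The proof of Lemma 2 is a Gaussian version of the touching-paraboloid method from elliptic equations (see [Caffarelli and Cabré, 1995]). The counting in Lemma 3 is modelled on the encoding proof of the switching lemma [Razborov, 1995].

## 8 Conclusions and Future Work

At equilibrium under a Gaussian prior, PolicyWalk needs a bounded expected number of rounds on all MDPs exactly when its step is polynomially small. Bounded branching removes the restriction on the step. In the remaining cases the cost can grow, but more slowly than that of a cold start. Some questions remain open:

1. For fixed $\delta$, where does $\mathcal T(N,\delta)$ lie between $\log\log N$ and $\sqrt{\log N}$? We expect the lower bound to be the truth.
2. Does Corollary 1 hold for the uniform prior? The translation in Lemma 2 can leave the cube, so our proof does not apply.
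3. What does a step cost before the chain reaches equilibrium, or when the model of the expert is misspecified?
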